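# An Interpolation Theorem for Multihidden-Layer Extreme Learning Machines of Fixed Width

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we study whether depth can replace width in a multihidden-layer extreme learning machine (MELM), a network trained one layer at a time by convex least-squares problems. A machine with one hidden layer needs about $N$ nodes to interpolate $N$ samples. We prove that, for a piecewise linear activation such as ReLU, it is enough to stack layers with $m$ linear nodes and $2m+2$ random nodes, where $m$ is the number of classes or outputs. For all targets and almost all inputs, the training error is exactly zero after finitely many layers, with probability one. The width does not depend on $N$, only the first layer reads the inputs, and no weak learning hypothesis is needed. We also prove that the conclusion fails for every real-analytic activation with bounded weights: at any fixed width, the training accuracy can remain arbitrarily close to one half at all depths. Finally, we give a variant with an explicit depth bound and apply the main theorem to the MELM weight rule.

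*2020 Mathematics Subject Classification.* 68T07, 41A05, 47J26, 90C25.

*Key words and phrases.* Convex bilevel optimization; data classification; deep learning; extreme learning machine; fixed point; interpolation.

## 1. Introduction

Training a deep network through a sequence of convex problems, without backpropagation, has attracted steady interest in data classification [10, 15, 19, 23]. Let $X\in\mathbb R^{N\times d}$ contain the inputs, let $T\in\mathbb R^{N\times m}$ contain the targets, and let $H$ be the output of a hidden layer. The basic step is the convex bilevel problem

$$\min_{\beta\in S_*}\tfrac12\|\beta\|^2,\qquad S_*=\operatorname*{argmin}_{\beta}\big\{\|H\beta-T\|^2+\lambda\|\beta\|_1\big\}.\tag{1.1}$$

For $\lambda=0$, its solution is $H^\dagger T$, where $H^\dagger$ is the Moore–Penrose pseudoinverse.

The extreme learning machine (ELM) of Huang et al. [9] solves this problem once, for a random hidden layer. The method rests on an interpolation theorem: for suitable activations, $N$ random nodes fit $N$ samples exactly with probability one. By a dimension count, fewer than $N-1$ random nodes cannot fit all targets.

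In 2016, Qu et al. [15] added a second hidden layer, and in 2017, Xiao et al. [23] allowed any number of them. With an invertible activation $g$ and $\widehat H=[\mathbf 1,H]$, their MELM builds each layer from the previous one by

$$\beta=H^\dagger T,\qquad H_{\rm new}=g\big(\widehat H\widehat H^\dagger g^{-1}(T\beta^\dagger)\big).\tag{1.2}$$

Suantai and Janngam [19] replaced the pseudoinverses by problems of type (1.1), solved them with a two-step inertial viscosity algorithm, and observed that additional layers often improved accuracy. Their convergence analysis concerns the iteration inside one layer. It leaves open the question that motivates the model: can additional layers, trained in this way, do the work of a wide network?

There is a serious obstacle. For one-hot targets, (1.2) reduces to

$$H_{\rm new}=g(PC),\qquad P=\widehat H\widehat H^\dagger T,\qquad C=g^{-1}(\beta^\dagger);\tag{1.3}$$

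see Proposition 4.1. Thus a layer sees only the $m$ class scores produced by its predecessor. Two samples that once receive the same scores can never be distinguished again. Moreover, if we partition the samples in any way and give each sample the mean target of its group, no further layer can lower the error. Layerwise training therefore has many spurious fixed points.

The convergence theorems known to us avoid this obstacle in several ways. In the incremental ELM of Huang et al. [8], every new node reads the input. The calibrated least-squares method of Agarwal et al. [1] also returns to the input at each step. Livni et al. [11] reach zero training error with an output that reads all layers, and Wu et al. [22] use infinitely wide kernel layers. Boosting analyses of residual networks [7, 13, 24] assume a weak learning or margin condition. Daniely [3] and Ren et al. [16] assume hierarchical structure in the data. Narrow interpolating networks are known to exist [21], but they are obtained by explicit constructions.

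In view of these results, we keep the form (1.3), randomize the weights, and include $m$ linear nodes that carry the current scores. These nodes are the direct links of Pao et al. [14], applied to the scores. We obtain three results.

* For a piecewise linear activation, $2m+2$ random nodes per layer give exact interpolation after finitely many layers, whatever the sample size (Theorem 3.1).
* If the kinks are placed at training scores, $O(N\log N)$ nonlinear nodes in total classify all samples correctly, even with only three of them in each layer (Theorem 3.2).
* For a real-analytic activation, such as the sigmoid, and bounded weights, no fixed width suffices (Theorem 3.3).

To our knowledge, Theorem 3.1 is the first interpolation theorem for layerwise least-squares training with random nodes in which the width is independent of $N$ and only the scores pass between layers. Its proof uses two ideas. An algebraic specialization shows that samples with different targets never merge exactly. A sweep across the groups of a spurious fixed point shows that the iteration cannot approach that point without reaching it exactly.

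Section 2 collects definitions and known lemmas. Section 3 contains the algorithms and the three theorems. Section 4 applies them to the MELM and its bilevel formulation. Section 5 gives two examples, and Section 6 states conclusions and open questions.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $t_+=\max\{t,0\}$, and scalar functions act on matrices entrywise. For a matrix $A$ with $N$ rows, we put $\widehat A=[\mathbf 1,A]$ and write $\Pi_A=AA^\dagger$ for the orthogonal projection onto its column space. The rows of $P$, $Q$ and $T$ are denoted by $p_i$, $q_i$ and $t_i$.

**Definition 2.1.** The *scaling* of a matrix $P$ is the matrix $Q$ defined by
$$P=\mathbf 1\mu^\top+QD,\tag{2.1}$$
where $\mu$ contains the midpoints of the ranges of the columns of $P$, and the diagonal matrix $D$ contains their half-lengths. A zero half-length is replaced by $1$. Thus the entries of $Q$ lie in $[-1,1]$, and $\widehat P$ and $\widehat Q$ have the same column space.

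**Definition 2.2.** The *blocks* of $P$ are the classes of indices with equal rows.

(i) We say that $P$ *separates* $T$ if $t_i\ne t_j$ implies $p_i\neq p_j$.

(ii) We say that $P\in\mathbb R^{N\times m}$ is *calibrated* if $\sum_{i\in A}(t_i-p_i)=0$ for every block $A$ of $P$.

**Remark 2.1.** A calibrated matrix is determined by its blocks, so there are finitely many calibrated matrices. The only one that separates $T$ is $T$ itself.

The following consequence of the Pythagorean theorem is used repeatedly.

**Lemma 2.1.** *Suppose that the columns of $P\in\mathbb R^{N\times m}$ lie in the column space of $A$, and let $P'=\Pi_AT$. Then $P'-P=\Pi_A(T-P)$ and*
$$\|T-P\|^2-\|T-P'\|^2=\|P'-P\|^2=\langle T-P,P'-P\rangle .$$

**Lemma 2.2** (Lévy's zero–one law [5])**.** *If $\{\mathcal F_k\}$ is a filtration and the event $\Omega$ belongs to $\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb P(\Omega\mid\mathcal F_k)\to1_\Omega$ almost surely.*

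The last result is the curve selection lemma for subanalytic sets. It is needed only for Theorem 3.3.

**Lemma 2.3** ([4, 6])**.** *Let $Z$ be a subset of a compact box in $\mathbb R^n$, defined by finitely many equations and inequalities between everywhere real-analytic functions, Boolean operations, and quantifiers over compact intervals. For each $z_0\in\overline Z$, there is a real-analytic curve $z:(-1,1)\to\mathbb R^n$ such that $z(0)=z_0$ and $z(s)\in Z$ for $0<s<1$.*

## 3. Main Results

We first define a randomized MELM. Each layer consists of linear nodes and $L$ nonlinear nodes, and it is never changed after its construction.

---

**Algorithm 1** Randomized Multihidden-Layer ELM (RMELM)

**Initialization:** Choose an activation $g$ and an integer $L\ge1$. Set $P_0=X$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1.** Let $Q_k$ be the scaling of $P_k$. Draw a weight matrix $W_k$ with $L$ columns and form the hidden layer
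$$H_{k+1}=\big[\,Q_k,\ g(\widehat Q_kW_k)\,\big].$$

**Step 2.** Compute the output weights and the new scores:
$$\beta_{k+1}=\widehat H_{k+1}^\dagger T,\qquad P_{k+1}=\widehat H_{k+1}\beta_{k+1}.$$

---

For $k\ge1$, the matrix $Q_k$ is an affine image of $H_k$. Hence Algorithm 1 builds a feedforward network whose layers, after the first, have $m+L$ nodes.

Let $V_k$ be the column space of $\widehat H_{k+1}$, and let $\mathcal F_k$ be generated by $W_0,\dots,W_{k-1}$. For $k\geq 1$, put $E_k=\|T-P_k\|^2$. By Lemma 2.1 and the definition of $P_k$,
$$E_k-E_{k+1}=\|P_{k+1}-P_k\|^2,\qquad \|P_k\|\le\|T\|\qquad(k\ge1).\tag{3.1}$$

**Theorem 3.1.** *Let $N,d,m\ge1$ and $T\in\mathbb R^{N\times m}$ be arbitrary, and let $\{P_k\}$ be generated by Algorithm 1. Assume the following conditions:*

*(C1) $g$ is continuous and piecewise linear with finitely many pieces, and its two slopes at $0$ are different;*

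*(C2) $L\ge2m+2$;*

*(C3) each $W_k$ has a density conditionally on $\mathcal F_k$, and there is $\kappa>0$ such that, for all $k\ge1$, this density is at least $\kappa$ on $[-1,1]^{(m+1)\times L}$.*

*Then, for Lebesgue almost every $X\in\mathbb R^{N\times d}$, with probability one,*
$$P_k=T\quad\text{for all sufficiently large }k.$$

Condition (C1) covers ReLU and leaky ReLU. Condition (C3) holds for independent standard Gaussian weights and for independent weights uniform on $[-1,1]$.

The proof depends on the following proposition, which excludes exact merging.

**Proposition 3.1.** *Fix $T$. For each $k\ge0$, let $\mathcal M_k$ be a finite family of matrix-valued polynomial maps $\Phi(P,\omega)$, each having the columns of $\widehat P$ among its columns. Then almost every $X$ has the following property. Suppose that*
$$P_0=X,\qquad P_{k+1}=\Pi_{\Phi_k(P_k,\omega_k)}T,\tag{3.2}$$
*where each random vector $(\omega_0,\dots,\omega_k)$ has a joint density and $\Phi_k\in\mathcal M_k$ is selected in any way. Then, with probability one, every $P_k$ separates $T$.*

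*Proof.* Almost every $X$ has distinct rows, which settles the case $k=0$. Fix a deterministic sequence of maps $\Phi_k\in\mathcal M_k$. Then (3.2) defines functions $F_k(X,\omega_0,\dots,\omega_{k-1})$ for all real values of the arguments.

We claim that $F_k$ agrees with a rational function $R_k$ outside the zero set of a nonzero polynomial. This is clear for $k=0$. Suppose that it holds for $k$, and regard $\Phi_k(R_k,\omega_k)$ as a matrix over the field of real rational functions. Let $A$ consist of a maximal linearly independent set of its columns.

By the Cauchy–Binet formula, $\det(A^\top A)$ is a sum of squares of real rational functions that are not all zero. Hence it is nonzero. The remaining columns are rational combinations of those of $A$. Exclude the previous exceptional set, the zeros of this determinant, and the zeros of all denominators involved. At every other point, $A$ has full column rank and the same column space as $\Phi_k(F_k,\omega_k)$. There we have
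$$F_{k+1}=A(A^\top A)^{-1}A^\top T,$$
which proves the claim.

Now let $t_i\ne t_j$, and choose a column $c$ with $\eta:=|T_{ic}-T_{jc}|>0$. Consider the nonempty open set of arguments on which
$$\|X_{\cdot1}-T_{\cdot c}\|<\eta/2 .$$
Column $c$ of $F_1$ is the projection of $T_{\cdot c}$ onto a space containing $X_{\cdot1}$. For $k\geq1$, column $c$ of $F_{k+1}$ is its projection onto a space containing column $c$ of $F_k$. Therefore, on this open set,
$$\|(F_k)_{\cdot c}-T_{\cdot c}\|<\eta/2\qquad(k\ge1),$$
and so $(F_k)_{ic}\ne(F_k)_{jc}$. This argument does not require the fixed maps $\Phi_k$ to be those that an algorithm would select at such inputs.

It follows that the rational function $(R_k)_{ic}-(R_k)_{jc}$ is not identically zero. Hence $F_k$ separates $T$ outside a null set of arguments. For each $k$, there are finitely many choices of $\Phi_0,\dots,\Phi_{k-1}$, so the union of the corresponding exceptional sets is null. By Fubini's theorem, for almost every $X$ and every $k$, its section in $(\omega_0,\dots,\omega_{k-1})$ is null. The joint density gives each such section probability zero. □

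*Proof of Theorem 3.1.* We divide the proof into four steps.

**Step 1: every $P_k$ separates $T$.** By (2.1), we can write $\widehat Q_kW_k=\widehat P_k\omega_k$, where $\omega_k$ is the image of $W_k$ under an invertible, $\mathcal F_k$-measurable linear map. By (C3) and induction, $(\omega_0,\dots,\omega_k)$ has a joint density.

Once we specify which linear piece of $g$ applies to each entry, $[\widehat P,g(\widehat P\omega)]$ becomes a polynomial in $(P,\omega)$. There are finitely many such specifications. Proposition 3.1 therefore applies. We fix $X$ outside its exceptional set.

**Step 2: almost surely, every cluster point of $\{P_k\}$ is calibrated.** Choose $r\in(0,1]$ such that $0$ is the only kink of $g$ in $[-(m+1)r,(m+1)r]$, and put $K=[-r,r]^{m+1}$. On this interval,
$$g(t)=g(0)+at+a't_+,\qquad a'\ne0.$$
Let $k\ge1$. If a column $w$ of $W_k$ lies in $K$, we may therefore replace the corresponding node by $\phi=(\widehat Q_kw)_+$ without changing $V_k$. Since $\phi\in V_k$ and $\|\phi\|^2\le N(m+1)^2$, we obtain from (3.1) that
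$$\|(T-P_k)^\top\phi\|^2=\|(P_{k+1}-P_k)^\top\phi\|^2\le N(m+1)^2(E_k-E_{k+1}).$$
Define the continuous function
$$\Psi(P,Q)=\int_K\big\|(T-P)^\top(\widehat Qw)_+\big\|^2\,dw .$$
Using (C3) for the first column of $W_k$, we get
$$\mathbb E[E_k-E_{k+1}\mid\mathcal F_k]\ge\frac{\kappa}{N(m+1)^2}\,\Psi(P_k,Q_k).$$
Taking expectations and summing shows that $\sum_k\Psi(P_k,Q_k)<\infty$ almost surely.

On this event, let $P$ be a cluster point of $\{P_k\}$. By (3.1), the quantities $Q_k,\mu_k,D_k$ in (2.1) are bounded. Passing to a subsequence, we obtain $P=\mathbf 1\mu^\top+QD$ and $\Psi(P,Q)=0$, where $D$ may now be singular. By continuity and positive homogeneity,
$$\sum_{i=1}^N(t_i-p_i)\,\big(b+\langle v,q_i\rangle\big)_+=0\qquad\text{for all }b\in\mathbb R,\ v\in\mathbb R^m.$$
Choose $v$ so that distinct rows of $Q$ have distinct inner products with $v$. The jumps of the derivative with respect to $b$ show that $t_i-p_i$ sums to zero on each block of $Q$. Every block of $P$ is a union of blocks of $Q$. Hence $P$ is calibrated.

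**Step 3: the sweep.** Fix a calibrated matrix $\bar P$ with $n$ blocks, and put $e=\|T-\bar P\|^2$. We show that there are $\varepsilon,\pi>0$ such that, for all $k\ge1$,
$$\mathbb P(E_{k+n}\le e\mid\mathcal F_k)\ge\pi^n\qquad\text{on the event }\{\|P_k-\bar P\|<\varepsilon\}.\tag{3.3}$$

Let $A_1,\dots,A_n$ be the blocks, and let $v_j$ be the common row of $\bar P$ on $A_j$. After reordering the blocks, we can choose a unit vector $u$ and numbers $\tau_j$ with
$$\tau_0<\langle u,v_1\rangle<\tau_1<\dots<\langle u,v_n\rangle<\tau_n.$$
Let $2\delta$ be the smallest gap in this chain. Put $U_0=\emptyset$ and $U_j=A_1\cup\dots\cup A_j$.

Suppose that $s\geq1$ and $\|P_s-\bar P\|\le\delta$. The vector $\tau_j\mathbf 1-P_su$ is then at least $\delta$ on $U_j$ and at most $-\delta$ elsewhere. It equals $\widehat Q_sw^{(j)}$, where
$$w^{(j)}=\big(\tau_j-\langle u,\mu_s\rangle,\,-D_su\big).$$
By (3.1), we have $\|w^{(j)}\|_\infty\le B$ for a deterministic constant $B\ge\delta$ independent of $s$ and $j$. Since the entries of $\widehat Q_s$ lie in $[-1,1]$, every $w$ in the box
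$$K_j=\Big\{w:\ \Big\|w-\frac{r}{2B}w^{(j)}\Big\|_\infty<\frac{r\delta}{2B(m+1)}\Big\}\subset K$$
makes $\widehat Q_sw$ positive exactly on $U_j$.

For $1\le j\le n$, say that $W_s$ has *type $j$* if its first $m+1$ columns lie in $K_{j-1}$, its other columns lie in $K_j$, and each of these two groups spans $\mathbb R^{m+1}$. By (C2), the spanning requirement removes only a null set. By (C3), type $j$ has conditional probability at least
$$\pi:=\kappa\Big(\frac{r\delta}{B(m+1)}\Big)^{(m+1)L}>0 .$$
We may decrease $\pi$ if necessary so that $\pi\le1$.

Suppose that $W_s$ has type $j$, and replace its nodes by positive parts as in Step 2. The first group spans all vectors that are affine functions of the rows of $P_s$ on $U_{j-1}$ and vanish elsewhere. The second group does the same for $U_j$. Together with $\widehat Q_s$, they span exactly the vectors that are affine functions of the rows of $P_s$ separately on each of
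$$U_{j-1},\qquad A_j,\qquad\{1,\dots,N\}\setminus U_j .$$
The least-squares problem therefore splits into three independent problems. On $U_{j-1}$, the old scores are an admissible fit. On $A_j$, the constant $v_j$ is an admissible fit. Writing $\|\cdot\|_U$ for the norm of the rows in $U$, we obtain
$$\|T-P_{s+1}\|_{U_j}^2\le\|T-P_s\|_{U_{j-1}}^2+\|T-\bar P\|_{A_j}^2.\tag{3.4}$$

Now choose $\varepsilon>0$ so that $\|P-\bar P\|<\varepsilon$ implies
$$\|P-\bar P\|+\sqrt{n\,\big|\|T-P\|^2-e\big|}\le\delta .$$
Assume that $\|P_k-\bar P\|<\varepsilon$. If $k\le s<k+n$ and $E_s>e$, then (3.1) and the Cauchy–Schwarz inequality give
$$\|P_s-P_k\|\le\sqrt{n(E_k-E_s)}\le\sqrt{n(E_k-e)},$$
and hence $\|P_s-\bar P\|\le\delta$.

Let $G_j$ be the event that either $E_{k+j-1}\le e$, or $E_{k+j-1}>e$ and $W_{k+j-1}$ has type $j$. We have shown that $\mathbb P(G_j\mid\mathcal F_{k+j-1})\ge\pi$. Thus $G_1\cap\dots\cap G_n$ has conditional probability at least $\pi^n$. On this intersection, either the error reaches $e$ early, or (3.4) applies successively for $j=1,\dots,n$. In both cases $E_{k+n}\le e$, which proves (3.3).

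**Step 4: conclusion.** For a fixed calibrated $\bar P$, let $\Omega$ be the event that $E_k\le e$ for some $k\geq1$. If $\bar P$ is a cluster point of $\{P_k\}$, then (3.3) gives $\mathbb P(\Omega\mid\mathcal F_k)\ge\pi^n$ for infinitely many $k$. By Lemma 2.2, $\Omega$ then occurs almost surely. On the other hand, $E_k$ is nonincreasing and tends to $e$. Hence $E_k=e$ for all large $k$. By (3.1), the sequence $\{P_k\}$ is eventually constant and equal to $\bar P$.

There are finitely many calibrated matrices, so this holds almost surely for all of them at once. The bounded sequence $\{P_k\}$ has a cluster point, which is calibrated by Step 2. Therefore $P_k$ eventually equals a calibrated matrix. By Step 1 and Remark 2.1, this matrix is $T$. □

Theorem 3.1 does not bound the number of layers. We now consider a variant in which the biases are taken from the data, and for which an explicit bound follows from Proposition 3.1.

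---

**Algorithm 2** Data-Centered Randomized MELM (DC-RMELM)

**Initialization:** Let $g(t)=\max\{t,at\}$ with $0\le a<1$, and choose an integer $\ell\ge1$. Set $P_0=X$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1.** Independently of the past, draw a standard Gaussian vector $\omega_k$ and $\ell$ independent uniform indices in $\{1,\dots,N\}$. Put $u=P_k\omega_k$. For each drawn index $i$, let $u_i^-<u_i<u_i^+$ be the neighboring distinct entries of $u$, using $u_i\pm1$ for a missing neighbor. Let $H_{k+1}$ consist of $P_k$ and the $3\ell$ nodes
$$g(u-u_i^-\mathbf 1),\qquad g(u-u_i\mathbf 1),\qquad g(u-u_i^+\mathbf 1).$$

**Step 2.** Compute $P_{k+1}=\widehat H_{k+1}\widehat H_{k+1}^\dagger T$.

---

**Theorem 3.2.** *For every $T$ and almost every $X$, Algorithm 2 satisfies*
$$\mathbb E\|T-P_k\|^2\le\exp(-\ell k/N)\,\|T\|^2\qquad(k\ge1).$$
*If $T$ is one-hot, $0<\delta<1$ and $k\ge(N/\ell)\log(2N/\delta)$, then, with probability at least $1-\delta$, the largest score identifies the correct class of every training sample.*

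*Proof.* Once the drawn indices, their neighbors and the active pieces of $g$ are specified, $\widehat H_{k+1}$ is a polynomial in $(P_k,\omega_k)$. By Proposition 3.1, the targets are almost surely constant on each block of each $P_k$. Distinct blocks almost surely receive distinct values of $u$.

For a drawn index $i$, the piecewise linear hat function with knots $u_i^-,u_i,u_i^+$ is a combination of the three corresponding nodes and an affine function. Hence the indicator of the block containing $i$ lies in the column space of $\widehat H_{k+1}$.

Put $Y_0=T$ and $Y_k=T-P_k$ for $k\geq1$. The matrix $Y_k$ is constant on the blocks of $P_k$, and the columns of $T-Y_k$ lie in this column space. We can therefore cancel $Y_k$ on all drawn blocks and leave it unchanged elsewhere. The least-squares fit does at least as well. As in the analysis of the randomized Kaczmarz method [18], averaging gives
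$$\mathbb E\|Y_{k+1}\|^2\le(1-1/N)^\ell\,\mathbb E\|Y_k\|^2,$$
which proves the first assertion. For one-hot targets, $\|T\|^2=N$, and a wrong or tied decision contributes at least $1/2$ to the squared error. Markov's inequality proves the second assertion. □

Next, we show that Theorem 3.1 fails for analytic activations. We need a Bernstein inequality that is uniform in the weights. Such inequalities are known for analytic families [17], and we include a short proof.

**Proposition 3.2.** *Let $g$ be real-analytic on $\mathbb R$, and fix $L\geq1$ and $R>0$. There is $\Gamma\ge1$ such that every function*
$$\phi(t)=c_0+c_1t+\sum_{l=1}^Lc_{l+1}\,g(w_lt+b_l),\qquad |w_l|,|b_l|\le R,\tag{3.5}$$
*satisfies $\|\phi'\|_\infty\le\Gamma\|\phi\|_\infty$, where both norms are taken over $[-1,1]$.*

*Proof.* By homogeneity, we may assume that $|c_l|\le1$ for all $l$. The parameter $\theta=(c,w,b)$ then ranges over a compact box. If the assertion fails, the closure of
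$$Z=\{(\theta,\nu):\ 0<\nu\le1,\ \|\phi_\theta\|_\infty<\nu\|\phi'_\theta\|_\infty\}$$
contains a point $(\theta_0,0)$. Let $(\theta(s),\nu(s))$ be the curve through this point given by Lemma 2.3.

The function $F(s,t)=\phi_{\theta(s)}(t)$ is analytic and not identically zero. Let $j$ be the least integer for which $\psi=\partial_s^jF(0,\cdot)/j!$ is not identically zero. Taylor's formula gives $s^{-j}F(s,\cdot)\to\psi$ in $C^1[-1,1]$ as $s\downarrow0$. Since $\nu(s)\to0$, the inequality defining $Z$ yields $\psi=0$ on $[-1,1]$. By analyticity, $\psi$ vanishes identically, a contradiction. □

**Theorem 3.3.** *Let $g$ be real-analytic on $\mathbb R$, let $d=m=1$, and fix $L\ge1$, $R>0$ and $0<\varepsilon<1/2$. There exist $N$, labels $T\in\{-1,1\}^N$ and a nonempty open set $\mathcal S\subset\mathbb R^N$ with the following property. Run Algorithm 1 from any $X\in\mathcal S$, with any weights whose entries lie in $[-R,R]$. Then, for every $k\ge1$, the rule that predicts $+1$ where $P_k\geq0$ and $-1$ elsewhere misclassifies at least $(1/2-\varepsilon)N$ samples.*

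*Proof.* Take $\Gamma$ from Proposition 3.2, and choose integers $n>\Gamma$ and $M>n/\varepsilon$. Divide $N=2M(2n+1)$ indices into consecutive groups of size $2M$, numbered $j=-n,\dots,n$. In group $j$, place $M+j$ labels $+1$ followed by $M-j$ labels $-1$. Let $\bar p$ equal $j/M$ on group $j$, and put $\rho=T-\bar p$.

The partial sums of $\rho$ are nonnegative and vanish at the end of every group. Hence $\langle\rho,\bar p\rangle=0$, and summation by parts gives $\langle\rho,p\rangle\le0$ for every nondecreasing vector $p$. For such $p$, we obtain the standard inequality of isotonic regression [2]:
$$\|T-p\|^2\ge\|\rho\|^2+\|p-\bar p\|^2.\tag{3.6}$$
For $\delta>0$, define
$$\mathcal S_\delta=\{p:\ p_1<\dots<p_N,\ \|T-p\|^2<\|\rho\|^2+\delta^2\}.$$
This set is open and nonempty. By (3.6), its elements satisfy $\|p-\bar p\|<\delta$. We show that, for small $\delta$, every layer maps $\mathcal S_\delta$ into itself.

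Let $p\in\mathcal S_\delta$, and write its scaling as $p=\mu\mathbf 1+Dq$. The scaling of $\bar p$ takes the values $j/n$. Hence, for small $\delta$, we have $D\ge n/(2M)$, and every point of $[-1,1]$ is within $1/(2\Gamma)$ of an entry of $q$.

Let $p'$ be the next score vector and put $h=p'-p$. Then $h_i=\phi(q_i)$ for a function $\phi$ of the form (3.5). By Proposition 3.2,
$$\|\phi\|_\infty\le\|h\|+\frac{\|\phi'\|_\infty}{2\Gamma}\le\|h\|+\tfrac12\|\phi\|_\infty .$$
Thus $\|\phi'\|_\infty\le2\Gamma\|h\|$. With $\Lambda=4\Gamma M/n$, it follows that
$$|h_i-h_{i'}|\le\Lambda\|h\|\,|p_i-p_{i'}|\qquad\text{for all }i,i'.\tag{3.7}$$
On each group, $\rho$ sums to zero, $|\rho_i|\le2$, and $p$ varies by at most $2\delta$. From Lemma 2.1 and (3.7), we get
$$\|h\|^2=\langle\rho,h\rangle+\langle\bar p-p,h\rangle\le(4N\Lambda+1)\,\delta\,\|h\|.\tag{3.8}$$
Choose $\delta$ so that also $\Lambda(4N\Lambda+1)\delta<1$. Then (3.7) and (3.8) show that $p'$ is strictly increasing. The error does not increase, so $p'\in\mathcal S_\delta$.

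Take $\mathcal S=\mathcal S_\delta$. Every $P_k$ is increasing, so the classifier predicts $-1$ on an initial segment of indices and $+1$ on the rest. In group $j$, the positive labels come first. Any such prediction therefore makes at least $M-|j|\ge M-n$ errors in that group. The error rate is at least $1/2-n/(2M)>1/2-\varepsilon$. □

**Remark 3.1.** Independent weights uniform on $[-1,1]$ are allowed in both Theorem 3.1 and Theorem 3.3 with $R=1$. Thus, on almost every input in $\mathcal S$, four random ReLU nodes per layer eventually interpolate, while the $L$ analytic nodes never do. The width $3m+2$ in Theorem 3.1 has the optimal order. Indeed, if $T$ is one-hot and all $m$ classes occur, then $P_k=T$ requires $\operatorname{rank}\widehat H_k\ge m$.

## 4. Applications

In this section, we relate Algorithm 1 to the MELM of [15, 23] and to the bilevel formulation of [19].

### 4.1. Multihidden-Layer Extreme Learning Machine (MELM)

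Let the row vector $h(x)$ be the output of a hidden layer at an arbitrary input $x$, and let $p(x)=[1,h(x)]\widehat H^\dagger T$ be its vector of class scores. The following elementary observation proves (1.3).

**Proposition 4.1.** *Suppose that $T$ is one-hot and that $C=g^{-1}(\beta^\dagger)$ is defined. Then the layer constructed in (1.2) computes $g(p(x)C)$ at every input $x$.*

*Proof.* Each row of $T\beta^\dagger$ is a row of $\beta^\dagger$. Hence $g^{-1}(T\beta^\dagger)=TC$, and the incoming weights of the new layer are $\widehat H^\dagger TC$. □

By induction, the final classifier is a function of the first-layer scores. On new data, it cannot outperform the best rule based on those scores. The same is true of Algorithm 1. Theorem 3.1 shows that this restriction does not prevent exact fitting of the training set.

### 4.2. Reformulation as a convex bilevel problem and application of RMELM

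Let $g(t)=\max\{t,at\}$ with $0<a<1$. Each linear node can be replaced by two ordinary nodes, because $g(t)-g(-t)=(1+a)t$.

For $k\ge1$, put $T_k=(T-\mathbf 1\mu_k^\top)D_k^{-1}$, and prescribe the target $Z_k=g(\widehat T_kW_k)$ for the nonlinear nodes of the next layer. As in [19], with $\lambda=0$, determine their incoming weights from
$$\min_{U\in S_*}\tfrac12\|U\|^2,\qquad S_*=\operatorname*{argmin}_U\|\widehat H_kU-g^{-1}(Z_k)\|^2.$$
Every $U\in S_*$ satisfies $\widehat H_kU=\Pi_{\widehat H_k}\widehat T_kW_k=\widehat Q_kW_k$. Thus Algorithm 1 is the MELM construction with randomized hidden targets and additional linear nodes.

The amount of randomization may be arbitrarily small. For $k\geq1$, let $C_k\in\mathbb R^{m\times L}$ be computed from the first $k$ layers by any measurable rule, for example the rule in (1.3) applied to the nonlinear nodes. Write $P_kC_k=\widehat Q_k\overline W_k$ using (2.1). Rescale the nonzero columns of $\overline W_k$ to unit length. By positive homogeneity, this does not change the span of the nodes.

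**Corollary 4.1.** *Let $L\ge2m+2$ and $\sigma>0$. In Algorithm 1, take $W_0=\Xi_0$ and $W_k=\overline W_k+\sigma\Xi_k$ for $k\ge1$, where the $\Xi_k$ are independent standard Gaussian matrices. Then, for almost every $X$ and every assignment of the samples to $m$ classes, the network almost surely interpolates the one-hot targets after finitely many layers.*

*Proof.* The centers $\overline W_k$ are uniformly bounded, so (C3) holds. Apply Theorem 3.1 and take the union of the exceptional sets for the $m^N$ assignments. □

### 4.3. The role of the LASSO penalty

The use of $\lambda=0$ matters. Let $g$ be Lipschitz, let the weights be bounded, and add a fixed penalty $\lambda\|\cdot\|_1$, with $\lambda>0$, on the output weights of the nonlinear nodes.

Use the labels from the proof of Theorem 3.3, and take $X\in\mathcal S_\delta$. That proof, applied with the zero activation, shows that the affine least-squares fit $p$ lies in $\mathcal S_\delta$ for small $\delta$. In particular, $p$ and $X$ have the same scaling. Each nonlinear node $\phi$ is a uniformly bounded and uniformly Lipschitz function of $p$. Since $\rho$ sums to zero on each group,
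$$|\langle T-p,\phi\rangle|=O(\delta).$$
For small $\delta$, this is less than $\lambda/2$. The LASSO optimality conditions then hold with zero weights on all nonlinear nodes. The fitted values are unique, so $P_k=p$ at every depth. Hence such a penalty can prevent interpolation even for ReLU.

## 5. Examples

In this section, we give two exactly solvable examples for Algorithm 1. We take $d=m=1$, ReLU nodes, and independent weights uniform on $[-1,1]$. The kink of a node then falls in $[-1,1]$ with probability $1/2$, and its density there is $1/4$.

**Example 5.1 (exceptional inputs exist).** Let $X=(-1,0,1)^\top$ and $T=(1,-1,1)^\top$. With probability $2^{-L}$, no kink of the first layer lies in $(-1,1)$. Then $P_1=\frac13\mathbf 1$, and all later scores are the same. Thus "almost every $X$" in Theorem 3.1 cannot be replaced by "every $X$ with distinct rows".

**Example 5.2 (logarithmic depth can suffice).** This example uses Cantor-type data, as in the depth separations of [12, 20]. Index $N=2^{n+1}$ samples by $(\sigma_0,\dots,\sigma_n)\in\{-1,1\}^{n+1}$. For $0<\eta<1/2$, define
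$$z_0=\sigma_0,\qquad z_j=(1-\eta)\sigma_j+\eta z_{j-1},\qquad X=z_n,\qquad T=\sigma_0.$$

Suppose that $Q_k=z_j$ with $j\ge1$. Except with probability at most $L\eta+(L+1)2^{-L}$, no kink lies in $[-1,-1+2\eta]\cup[1-2\eta,1]$ and at least two distinct kinks lie between these intervals. The halves $\sigma_j=\pm1$ then receive separate affine fits. They contain the same pairs $(z_{j-1},\sigma_0)$, whose means are zero and whose covariance is $\eta^{j-1}>0$. Both fits are therefore the same positive multiple of $z_{j-1}$. Hence $Q_{k+1}=z_{j-1}$, and for $j=1$ the fit is exact. Consequently,
$$\mathbb P(P_n=T)\ge1-n\big(L\eta+(L+1)2^{-L}\big).$$
With $\eta=n^{-2}$ and $L=\lceil3\log_2n\rceil$, this probability tends to one.

The labels alternate along the line, so an interpolating piecewise affine function needs at least $N-1$ pieces. A ReLU network with $h$ hidden layers of width $w$ has at most $(w+1)^h$ pieces. Thus every fixed depth requires width polynomial in $N$, while Algorithm 1 interpolates with depth $O(\log N)$ and width $O(\log\log N)$.

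## 6. Conclusions

We proved that depth can replace width in a randomized MELM. With a piecewise linear activation, layers of width $3m+2$ almost surely interpolate arbitrary targets on almost all inputs after finitely many convex training steps. We also proved that no fixed width has this property for an analytic activation with bounded weights, and we obtained an explicit depth bound when the biases are taken from the data.

These results concern training error and exact least-squares solutions. They do not establish better test accuracy, and Theorem 3.1 does not cover the deterministic rule (1.2) without linear nodes and perturbation. Two further questions remain open. The first is whether Algorithm 1 interpolates random data in polynomially many layers with high probability. The second is whether analytic activations can also fail when three or more classes occur, where the order argument of Theorem 3.3 is unavailable.
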